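# Asymptotic Optimality of Newton's Method in Quantum Query Complexity for Large Analytic Systems at High Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We count the quantum queries needed to approximate, within $\varepsilon$, the zero of a real analytic system of $N$ equations that is close to the identity on a cube. Let a query evaluate one component or one partial derivative, of any order and to any precision. We prove that the least number of queries is $(1+o(1))N\log_2\log_2(1/\varepsilon)$ as $N\to\infty$ and $\log\log(1/\varepsilon)/\log N\to\infty$. Newton's method with Jordan's gradient estimation attains this number. In the same limit, if a query evaluates $F,\dots,F^{(n-1)}$ at a point, with $n\ge2$ fixed, then the classical interpolatory Newton method is asymptotically optimal among quantum algorithms. For $n=1$, quantum algorithms gain at most a factor $2+o(1)$ over Shamanskii's method.

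**Key words and phrases:** *Newton's method, interpolatory Newton method, equal cost assumption, quantum query complexity, lower bounds.*

**Math. Subj. Class.:** *65H10, 65Y20, 68Q12, 68Q17.*

## 1 Introduction

Our subject is the number of evaluations needed to locate a simple zero $\alpha$ of a system

$$F(x)=0, \tag{1.1}$$

where $F:[-1,1]^N\to\mathbb R^N$ is analytic. The basic tool is Newton's method

$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i). \tag{1.2}$$

It is the case $n=2$ of the interpolatory Newton method $IN_n$. If $w_i$ denotes the Taylor polynomial of $F$ at $x_i$ of degree $n-1$, one step of $IN_n$ is

$$z_0=x_i,\qquad z_{j+1}=z_j-w_i'(z_j)^{-1}w_i(z_j),\qquad x_{i+1}=z_{\lceil\log_2n\rceil}. \tag{1.3}$$

Traub and Woźniakowski [13] analyzed (1.3), and Argyros [2] refined their convergence and complexity estimates. The question behind this work is which algorithm is the cheapest. Under the *equal cost assumption*, which charges the same for every scalar value or partial derivative, Newton's method is optimal among one-point iterations [13]. Outside that class it is not. For an accuracy $0<\varepsilon\le1/16$, put

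$$L=\log_2\log_2(1/\varepsilon).$$

Method (1.2) uses about $N^2L$ scalar evaluations. As $\varepsilon\to0$, the methods of Shamanskii [12] and Brent [5] use only $O(N^2L/\log N)$.

We show that for quantum computation Newton's method is asymptotically optimal under equal cost, with no restriction on the competing algorithms. They may use memory, any order of visiting the equations, derivatives of unbounded order, and unlimited precision. We work with the class (2.2) of analytic maps close to the identity, in the limit

$$N\to\infty,\qquad L/\log N\to\infty. \tag{1.4}$$

The results are as follows.

| One query evaluates | Least number of quantum queries | Upper bound from |
|---|---|---|
| one number $\partial^\nu F_i(x)$ | $(1+o(1))\,NL$ | (1.2) with quantum gradients |
| $F(x),\dots,F^{(n-1)}(x)$, fixed $n\ge2$ | $(1+o(1))\,L/\log_2n$ | classical $IN_n$ |
| the vector $F(x)$ | between $\frac12-o(1)$ and $1+o(1)$ times $NL/\log_2N$ | classical method of [12] |

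Theorems 3.2 and 3.4 give the bounds for finite $N$ and $\varepsilon$.

The new content lies in the lower bounds. The first upper bound rests on Jordan's gradient algorithm [10]. The fact that a quantum query to a scalar function can be worth $N+1$ numbers also appears in the interpolation algorithms of Chen, Childs and Hung [7].

The closest lower bounds known to us are those of Childs [8] and of Augustino et al. [3]. They concern real matrix problems and convex optimization, and are linear or nearly linear in the dimension. For (1.1) we must show that almost $N$ new scalar queries are needed for *each* doubling of the number of correct digits, although the algorithm may keep all its earlier queries in superposition. Theorem 2.5 reduces this to a construction in linear algebra.

## 2 Lower Bound Analysis for Quantum Algorithms

We use the maximum norm on coordinate spaces and the induced operator norms. The letter $C$ denotes absolute constants, which may change from line to line.

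For a real power series $g=\sum a_\nu x^\nu$ put $|g|_*=\sum|a_\nu|2^{|\nu|}$. This norm is submultiplicative. For a map $P$ put $|P|_*=\max_i|P_i|_*$. On $U=[-1,1]^N$ we have

$$\|P'(x)\|\le\tfrac12|P|_*,\qquad \|P^{(j)}(x)\|/j!\le|P|_*\quad(j\ge0). \tag{2.1}$$

Our class of problems is

$$\mathcal F_N=\{F(x)=x+P(x):\ |P|_*\le1/8\}. \tag{2.2}$$

Near a simple zero, every analytic system takes this form after affine changes of coordinates. Since $-P$ is a contraction of $U$, each $F\in\mathcal F_N$ has exactly one zero $\alpha\in U$, and $\|\alpha\|\le|P|_*$.

A *label* $q$ consists of a point $x\in U$ and a list of $\kappa$ pairs $(i,\nu)$. It defines the vector $\lambda_q(F)\in\mathbb R^\kappa$ of the corresponding numbers $\partial^\nu F_i(x)$. We consider two kinds of information.

* For *scalar information*, $\kappa=1$ and every pair $(i,\nu)$ is allowed.
* For *standard information of order $n$*, the list consists of all pairs with $|\nu|\le n-1$.

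A quantum algorithm acts on a Hilbert space $\mathcal H$ of arbitrary finite dimension. A *query* is an operator

$$\bigoplus_qV_q(\lambda_q(F))\quad\text{on}\quad\mathcal H=\bigoplus_q\mathcal H_q, \tag{2.3}$$

where $q$ runs over finitely many labels and $V_q$ is any Borel map from $\mathbb R^\kappa$ to the unitary operators of $\mathcal H_q$. The decomposition and the maps $V_q$ may change from one query to the next. This includes phase queries and the rounded queries of [9].

An algorithm with $k$ queries starts from a unit vector $\psi_0$ and applies unitaries $A_0,\dots,A_k$, separated by queries. Neither $\psi_0$ nor the $A_j$ depend on $F$. It ends with an orthogonal measurement whose outcomes are points $x\in\mathbb R^N$. It has *error* $\varepsilon$ if $\|x-\alpha\|\le\varepsilon$ with probability at least $2/3$ for every $F\in\mathcal F_N$. Intermediate measurements can be deferred in the usual way. Only queries are charged.

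A *history* of length $j$ is a sequence $\eta=(q_1,\tau_1,\dots,q_j,\tau_j)$ of allowed labels and vectors $\tau_s\in\mathbb R^\kappa$. A polynomial map $G$ is *invisible* to $\eta$ if

$$\lambda_{q_s}(G)=0,\qquad\nabla_x\big(\tau_s\cdot\lambda_{q_s}(G)\big)=0\qquad(1\le s\le j). \tag{2.4}$$

The gradient is taken with respect to the point of the label $q_s$.

**Definition 2.1.** Let $\rho>1$ and $k\ge1$. A *$\rho$-scheme of length $k$* consists of the assignments (a) and (b), subject to condition (c).

(a) Every history $\eta$ of length $j$, $0\le j\le k$, is assigned a nonempty set $J(\eta)\subset\{1,\dots,N\}$. For fixed labels, each value is taken on a semialgebraic set of $(\tau_1,\dots,\tau_j)$. We write $J_s$ for the set assigned to the initial segment of length $s$, and call $\gamma_j=(J_0,q_1,J_1,\dots,q_j,J_j)$ the *path* of $\eta$.

(b) Every path $\gamma_j$ with $j<k$, together with a label $q$, is assigned a list $\mathcal Q(\gamma_j,q)$ of at most $kN$ nonzero real polynomials in the variables indexed by $J_j$.

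(c) For every history $\eta$ of length $j\le k$ and every $l\in J_j$, there are polynomials $Q_s\in\mathcal Q(\gamma_{s-1},q_s)\cup\{1\}$, $1\le s\le j$, and a vector $v\in\mathbb R^N$ such that $Q_1\cdots Q_j\,v$ is invisible to $\eta$, and

$$\|v\|\le1,\qquad v_i=\delta_{il}\ \ (i\in J_j),\qquad\sum_{s=1}^j\rho^{\,s-j-1}\deg Q_s\le1. \tag{2.5}$$

Perturbing $F$ by a product of factors attached to earlier evaluations is the classical device of Brent, Winograd and Wolfe [6]. To use it against a quantum algorithm we need three lemmas. The first is a quantitative Sard estimate in the spirit of Yomdin [14].

**Lemma 2.2.** *Let $M,\sigma\ge2$. Let $\mathcal W\subset\mathbb R^M$ be a closed set defined by a formula with one block of at most $M$ universal quantifiers and at most $\sigma$ polynomial inequalities of degree at most $\sigma$. Let $\pi$ and $\beta_1,\dots,\beta_r$, $r\le\sigma$, be polynomials of degree at most $\sigma$, with $|\beta_i|\le1$ on $\mathcal W$. If $|\dot\pi|\le\sum_i|\dot\beta_i|$ along every $C^1$ curve in $\mathcal W$, then $\pi(\mathcal W)$ has measure at most $\sigma^{M^C}$.*

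*Proof.* By monotone convergence we may intersect $\mathcal W$ with a closed Euclidean ball, which adds one inequality. For $t\in\pi(\mathcal W)$ let $\omega(t)$ be the lexicographically least point of $\mathcal W\cap\pi^{-1}(t)$. The map $\omega$ is semialgebraic, so it is $C^1$ outside a finite set.

The graph of $\beta_i\circ\omega$ is described by a formula with two free variables, at most three quantifier blocks of size $O(M)$, and $O(\sigma+M)$ polynomials of degree at most $\sigma$. By Renegar's theorem [11], such a formula is equivalent to a quantifier-free one in which the number and degrees of the polynomials are at most $\sigma^{M^C}$. This bound does not depend on the real coefficients.

The graph has empty interior, so it lies in the zero set of the product $f$ of the nonzero polynomials in that formula. Hence $\beta_i\circ\omega$ takes all but finitely many values at most $\deg f$ times. By the area formula, $\int|(\beta_i\circ\omega)'|\le2\deg f$. Integrating $1\le\sum_i|(\beta_i\circ\omega)'|$ over $\pi(\mathcal W)$ gives the result. ■

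The second lemma is the elementary trace estimate associated with Agmon and Hörmander [1]. We say that $u$ has *spectrum in* $\Sigma$ if its Fourier transform vanishes almost everywhere outside $\Sigma$.

**Lemma 2.3.** *Let $u\in L^2(\mathbb R^m\times\mathbb R^{m'};\mathcal H)$ have spectrum in a Borel set whose slices parallel to $\mathbb R^m$ have measure at most $\mu$. Then $\|f(s)u(s,s')\|_2^2\le\mu\|f\|_2^2\|u\|_2^2$ for every $f\in L^2(\mathbb R^m)$.*

*Proof.* Let $\tilde u(s,\zeta)$ be the Fourier transform in $s'$ alone. Fourier inversion and the Cauchy–Schwarz inequality give $|\tilde u(s,\zeta)|^2\le\mu\int|\hat u(t,\zeta)|^2dt$. Multiply by $|f(s)|^2$, integrate, and apply Plancherel's theorem. ■

The third lemma is an estimate of Remez type. For $0<r\le1$, call $y$ *$r$-generic* for a polynomial $Q$ if $|\partial^\nu Q(y)|\le r^{-|\nu|}|Q(y)|$ for all $\nu$.

**Lemma 2.4.** *Let $Q\ne0$ be a polynomial of degree at most $d$ in $m\le N$ variables.*

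(i) *In a cube of side $4h$ in $\mathbb R^m$, with edges parallel to the axes, the points that are not $r$-generic have measure at most $2Nd^2(d+1)^Nr(4h)^{m-1}$.*

(ii) *If $\|y\|\le1$, $y$ is $r$-generic and $\|y'-y\|\le r/(4N)$, then $|Q(y')|\ge\frac12e^{-3N}r^{\deg Q}|Q|_*$.*

*Proof.* A point that is not generic satisfies $|\partial_l\partial^\nu Q|>r^{-1}|\partial^\nu Q|$ for some $l$ and some $|\nu|\le d$. Restrict $\partial^\nu Q$ to a line parallel to the $l$th axis. If the restriction is zero, this inequality never holds on the line. Otherwise it holds only within distance $dr$ of one of at most $d$ complex roots, hence on a set of length at most $2d^2r$. Fubini's theorem gives (i).

Taylor expansion at $y$ gives $|Q(y')-Q(y)|\le(e^{1/4}-1)|Q(y)|$. Since $|x_l-y_l|_*\le3$, it also gives $|Q|_*\le e^{3N}r^{-\deg Q}|Q(y)|$. These two bounds imply (ii). ■

We come to the general lower bound.

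**Theorem 2.5.** *Suppose that a $\rho$-scheme of length $k$ exists, with $1<\rho\le N+\kappa$. Then every quantum algorithm with $k$ queries and error $\varepsilon$ on $\mathcal F_N$ satisfies*

$$\log(1/\varepsilon)\le S^C\rho^k,\qquad S=(k+1)(N+\kappa). \tag{2.6}$$

We follow the frequencies of the state as a function of the input, as in the polynomial method [4], its real version [3], and Zhandry's recording of queries [15]. We add an auxiliary observer, who approaches $\alpha$ by a noisy fixed point iteration without affecting the algorithm. Before each query we delete the small part of the state in which the observer's point is not generic for the lists of the scheme.

*Proof.* **Step 1: parameters.** Put

$$d=\lceil\rho^k\rceil,\qquad p_0=1,\qquad p_j=\lfloor5j\rho^j\rfloor\ \ (1\le j\le k+1),\qquad\bar p=p_{k+1},\qquad T=200N\bar p.$$

The $p_j$ increase strictly. By (2.5), the factors in (c) satisfy

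$$\sum_s\deg Q_s\le d,\qquad\sum_sp_s\deg Q_s\le5j\rho^{j+1}\le p_{j+1}-4. \tag{2.7}$$

We may therefore remove all polynomials of degree above $d$ from the lists.

Let $E$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^N$ of degree at most $d$, and let $D=\dim E\le N(d+1)^N$. Use the basis $(x/2)^\nu e_i$ in $E$ and its dual basis in $E^*$. For $t\in\mathbb R^N$ and $y\in U$ define $\delta(t,y)\in E^*$ by $\delta(t,y)(G)=t\cdot G(y)$. For $\zeta\in E^*$, $G\in E$ and $y,y'\in U$,

$$|\zeta(G)|\le N\|\zeta\|\,|G|_*,\qquad\|\delta(t,y)-\delta(t,y')\|\le\tfrac12\|t\|\,\|y-y'\|. \tag{2.8}$$

Finally, put

$$\Lambda=\exp(S^{C_0}),\qquad h_p=\Lambda^{-p},\qquad r_j=\Lambda^{1/2}h_{p_j},$$

where $C_0$ is a large absolute constant. Call a quantity *moderate* if it is at most $\exp(S^C)$ with $C$ independent of $C_0$. The numbers $d,D,T,\bar p$ and $e^N$ are moderate. We choose $C_0$ last, so that $\Lambda^{1/4}$ exceeds each of the finitely many moderate bounds used below.

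**Step 2: the observer.** For $\theta>0$ let $\varphi_\theta(s)=(\theta/\pi)^{1/2}s^{-1}\sin(s/\theta)$. Its Fourier transform is constant on $[-1/\theta,1/\theta]$ and zero elsewhere. Its square is a probability density, with mass at most $\theta/a$ outside $[-a,a]$.

We run the algorithm on $F(x)=x+P(x)$ for all $P\in E$ at once. The initial state in $L^2(E;\mathcal H)$ is $\psi_0$ times the product of $\varphi_\theta$ over the coordinates of $P$, with $\theta=(100\Lambda D^2)^{-1}$.

Later states also depend on a *record* $(y_1,\dots,y_p)$, where $y_1=0$. Their norms include integration over $y_2,\dots,y_p$. *Observation $p$* introduces the variable $y_{p+1}$, restricted to $\|y_{p+1}-y_p\|\le2h_p$, and multiplies the state by

$$\Phi_p=\prod_{i=1}^N\varphi_{h_{p+1}/T}\big(P_i(y_p)+(y_{p+1})_i\big). \tag{2.9}$$

This operation does not increase the norm. All records lie in $U$, and $\|y_{p'}-y_p\|\le4h_p$ for $p'\ge p$.

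*Stage $j$*, for $0\le j\le k$, consists of $A_j$, then the observations $p_j,\dots,p_{j+1}-1$, and then query $j+1$ if $j<k$.

The squared modulus of the final state describes the following experiment. Draw $P$ from the initial density and run the algorithm. With independent noise, also run the iteration $y_{p+1}=-P(y_p)+\text{noise}$, discarding records that violate the restriction on the steps.

Except with probability $0.02$, we have $|P|_*\le1/\Lambda$ and every observation $p$ has noise of norm at most $h_{p+1}/2$. In that case $F\in\mathcal F_N$, and (2.1) gives $\|y_p-\alpha\|\le h_p$ by induction. In particular the record is not discarded.

Assume, for a contradiction, that $\varepsilon\le h_{\bar p}$. Then the part of the final state in which the output $x$ satisfies

$$\|x-y_{\bar p}\|\le2h_{\bar p} \tag{2.10}$$

has squared norm greater than $1/2$.

**Step 3: frequencies.** From now on we consider only labels used by the algorithm, so there are finitely many paths. For a path $\gamma$, let $Z_\gamma\subset E^*$ be the set of functionals $\sum_s\tau_s\cdot\lambda_{q_s}$ arising from histories with path $\gamma$. It is semialgebraic. Put

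$$B_p(y)=\{\delta(t,y)+b:\ \|t\|\le2T/h_p,\ \ \|b\|\le\Lambda(100D^2+2Tp)\}.$$

For $p\le\bar p$ the bound on $\|b\|$ is at most $\Lambda^2$.

A path of length $j$ is *good* for a record if, for each $1\le s\le j$, the point $y_{p_s}$ is $r_s$-generic for all members of $\mathcal Q(\gamma_{s-1},q_s)$. We shall modify the last observation of every stage so that the following holds.

> **(I)** In stage $j$, just before observation $p$, and for almost every record, the modified state has spectrum in the union of the sets $\Sigma_\gamma=Z_\gamma+B_p(y_p)$ over the good paths $\gamma$ of length $j$.

The initial spectrum lies in $B_1(0)$. The unitaries $A_j$ do not change spectra. Multiplication by $\Phi_p$ adds frequencies $\delta(t,y_p)$ with $\|t\|\le T/h_{p+1}$, and (2.8) gives

$$B_p(y_p)+\{\delta(t,y_p):\|t\|\le T/h_{p+1}\}\subset B_{p+1}(y_{p+1}). \tag{2.11}$$

Thus (I) is preserved within a stage.

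Multiplication by $V_q(\lambda_q(F))$ commutes with translations of $P$ along $\ker\lambda_q$. It therefore commutes with the spectral projection onto any Borel set invariant under the subspace $\{\tau\cdot\lambda_q:\tau\in\mathbb R^\kappa\}$. Hence a query adds only frequencies $\tau\cdot\lambda_q$ to the component in $\mathcal H_q$.

**Step 4: slices of the spectrum.** Fix a stage $j$, put $p=p_{j+1}-1$, and fix a record. Write $y=y_p$ and $h=h_p$. For a nonempty set $J$, let $\Sigma^J$ be the union of the $\Sigma_\gamma$ over the good paths with $J_j=J$. We regard $\mathbb R^J$ as a subspace of $\mathbb R^N$. We claim that for every $\zeta\in E^*$,

$$\operatorname{meas}\{t'\in\mathbb R^J:\ \zeta+\delta(t',y)\in\Sigma^J\}\le K_1h^{-|J|}, \tag{2.12}$$

with $K_1$ moderate. The bound does not depend on the number of labels.

First fix the pairs $(i,\nu)$ in the $j$ labels. Pairs with $|\nu|>d$ give the zero functional on $E$, so there are at most $(D+1)^{\kappa k}$ different cases. This number is moderate, and it suffices to treat one case. Let $\xi$ collect the points of the labels and the vectors $\tau_s$. Then $z(\xi)=\sum_s\tau_s\cdot\lambda_{q_s}$ is a polynomial map of degree at most $d+1$ in at most $S$ variables.

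Let $\Theta$ be the closed set of all $\xi$ such that

$$h\|t'\|\le Nh\|t\|+N\Lambda^{-2}\big\|\delta(t'-t,y)-z'(\xi)\xi'\big\| \tag{2.13}$$

for all $t'\in\mathbb R^J$, $t\in\mathbb R^N$ and all directions $\xi'$.

We check that $\xi\in\Theta$ if $\xi$ comes from a history whose path is good and ends in $J$. For $l\in J$ take $Q_1,\dots,Q_j$ and $v$ from (c). Since $\|y-y_{p_s}\|\le4h_{p_s}\le r_s/(4N)$, Lemma 2.4(ii) gives

$$|Q_s(y)|\ge h_{p_s}^{\deg Q_s}|Q_s|_*.$$

For constant $Q_s$ this is trivial. Let $g$ be the multiple of $Q_1\cdots Q_j$ with $g(y)=h$. By (2.7), $gv\in E$ and $|gv|_*\le\Lambda^{-2}$. By (2.4), every functional $z'(\xi)\xi'$ annihilates $gv$. Therefore

$$\big(\delta(t'-t,y)-z'(\xi)\xi'\big)(gv)=ht'_l-h\,t\cdot v.$$

Applying (2.8) and maximizing over $l\in J$ proves (2.13).

Now put $b=\zeta+\delta(t'-t,y)-z(\xi)$, and consider

$$\mathcal W=\{(t',t,\xi):\ \xi\in\Theta,\ \|t\|\le2T/h,\ \|b\|\le\Lambda^2\}.$$

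Its projection to $t'$ contains the part of the slice (2.12) under consideration. Along a $C^1$ curve in $\mathcal W$, inequality (2.13) gives

$$h\|\dot t'\|\le Nh\|\dot t\|+N\Lambda^{-2}\|\dot b\|.$$

Apply Lemma 2.2 with $\pi=ht'_l/(2NT)$, taking as the $\beta_i$ the coordinates of $ht/(2T)$ and of $b/\Lambda^2$. Here $M\le2S$ and $\sigma$ is moderate. So each coordinate $t'_l$ ranges over a set whose measure is at most a moderate multiple of $1/h$. This proves (2.12).

**Step 5: the modification.** Keep the notation of Step 4. Let $u\in L^2(E;\mathcal H)$ be the modified state at the fixed record.

Decompose $u$ according to the label $q$ of the next query. If $j=k$, let $q$ instead be the output $x$, and let $\mathcal Q(\gamma,q)$ consist of the single polynomial $y'\mapsto y'_l-x_l$, where $l=\min J_k$. Next replace the finitely many sets $\Sigma_\gamma$ in (I) by disjoint subsets with the same union, using a fixed order of the paths. The corresponding spectral projections give an orthogonal decomposition

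$$u=\sum_{q,\gamma}u_{q,\gamma},$$

where $\gamma$ is good and $u_{q,\gamma}$ has spectrum in $\Sigma_\gamma$. This construction is measurable in the record.

Write $y'=y_{p+1}$. Call $(q,\gamma)$ *bad for $y'$* if $y'$ fails to be $r_{j+1}$-generic for some member of $\mathcal Q(\gamma,q)$. The modified observation omits the bad terms and multiplies the sum of the others by $\Phi_p$. By (2.11) and the last paragraph of Step 3, property (I) then holds in the next stage.

We estimate what has been omitted. If $\gamma$ ends in $J$, badness depends only on $y'_J$. Let $u^J(y'_J)$ be the sum of the bad terms whose paths end in $J$. It has spectrum in $\Sigma^J$.

Integrating $\Phi_p^2$ over the coordinates of $y'$ outside $J$ contributes a factor at most one. For the other factors of $\Phi_p$, use the numbers $P_l(y)$, $l\in J$, as coordinates on $E$ in place of the constant coefficients of these components. This change preserves measure, and the frequencies dual to these coordinates are the $\delta(t',y)$ with $t'\in\mathbb R^J$. Lemma 2.3 and (2.12) give

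$$\int\|\Phi_p\,u^J(y'_J)\|_2^2\,dy'\le K_1h^{-|J|}\int_{\|y'_J-y_J\|\le2h}\|u^J(y'_J)\|_2^2\,dy'_J. \tag{2.14}$$

We have $r_{j+1}=\Lambda^{-1/2}h$. By Lemma 2.4(i), a given pair $(q,\gamma)$ is bad on a set of $y'_J$ of measure at most $K_2\Lambda^{-1/2}h^{|J|}$, with $K_2$ moderate. By orthogonality, (2.14) is at most $K_1K_2\Lambda^{-1/2}\|u\|_2^2$.

Sum over $J$ by the triangle inequality and integrate over the earlier record. The omitted part has norm at most

$$2^N(K_1K_2)^{1/2}\Lambda^{-1/4}\le\frac1{100(k+1)}$$

times the norm of the state.

**Step 6: conclusion.** There are $k+1$ modifications, and the unmodified operations do not increase norms. The two final states therefore differ in norm by at most

$$\Big(1+\frac1{100(k+1)}\Big)^{k+1}-1<0.02.$$

In the modified final state, genericity for the last list forces $\|x-y_{\bar p}\|\ge r_{k+1}>2h_{\bar p}$. So this state vanishes on the event (2.10), where the unmodified state has squared norm greater than $1/2$. This is a contradiction.

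Hence $\varepsilon>h_{\bar p}$, that is, $\log(1/\varepsilon)<5(k+1)\rho^{k+1}S^{C_0}$. This gives (2.6). ■

## 3 Complexity Analysis of Methods (1.2) and (1.3)

Let $\operatorname{comp}(N,\varepsilon)$ be the least number of scalar queries of a quantum algorithm with error $\varepsilon$ on $\mathcal F_N$. Let $\operatorname{comp}_n(N,\varepsilon)$ be the corresponding number for standard information of order $n$. Both are at least one when $\varepsilon\le1/16$, as the maps $x\pm e_1/8$ show.

We first record Jordan's algorithm [10] in a form that returns the value along with the gradient.

**Lemma 3.1.** *Let $F\in\mathcal F_N$, $\|x\|\le1/2$, and let $M\ge2$ be a power of two. One quantum query to the values of $F_i$ gives $F_i(x)$ and all $\partial_lF_i(x)$ with errors $O(1/M)$, except with probability $O(N/M)$.*

*Proof.* Write $\mathrm e(t)=e^{2\pi\sqrt{-1}\,t}$. Prepare a uniform superposition of $u\in\{0,\dots,M^2-1\}^N$. Prepare a second register, modulo $M^9$, in the state

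$$M^{-7/2}\sum_{0\le c<M^7}\mathrm e(-c/M^2)\,|c\rangle.$$

One query adds $a(u)=\lfloor M^8P_i(x+M^{-6}u)\rfloor$ to this register. The effect is to shift the range of summation by $a(u)$ and multiply by $\mathrm e(a(u)/M^2)$. By (2.1),

$$|a(u)-a(0)|\le M^4,\qquad a(u)/M^2=M^6P_i(x)+\nabla P_i(x)\cdot u+O(M^{-2}).$$

Up to an error $O(M^{-3/2})$ in norm, the state is thus a product. Its first factor has amplitudes proportional to $\mathrm e(\nabla P_i(x)\cdot u)$, and its second factor is supported on $a(0)+[0,M^7)$.

Measuring the second register gives $P_i(x)$ within $2/M$. A Fourier transform and measurement of $u_l$ gives $\partial_lP_i(x)$ modulo one within $1/M$, except with probability $O(1/M)$. Since $|\partial_lP_i|\le1/16$, this determines the derivative. ■

We can now prove the main result.

**Theorem 3.2.** *There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$ and $0<\varepsilon\le1/16$,*

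$$\big(N-CN^{2/3}(\log N)^{1/3}\big)\big(L-C\log(NL)\big)\le\operatorname{comp}(N,\varepsilon)\le N\lceil L\rceil. \tag{3.1}$$

*The upper bound is attained by method (1.2), using only queries to component values with $O(\log(N/\varepsilon))$ bits per number. In particular, $\operatorname{comp}(N,\varepsilon)=(1+o(1))NL$ in the limit (1.4).*

*Proof.* **Upper bound.** Start at $x_0=0$. By (2.1), an exact Newton step reduces an error $e\le1/8$ to at most $\frac2{15}e^2$. Obtain $F$ and $F'$ from $N$ applications of Lemma 3.1, with $M$ of the size of a large constant times $N^2/\varepsilon$. The new error is then at most $\max\{e^2,\varepsilon\}$. Hence $\lceil L\rceil$ steps suffice, and the total failure probability is below $1/3$. If a failure takes an iterate outside $\|x\|\le1/2$, we stop.

**Lower bound.** Put

$$W=\lceil8N\log_2N\rceil,\qquad m=\big\lceil(2(N+1)W)^{1/3}\big\rceil,\qquad N'=N-2m,\qquad\rho=2^{1/N'}.$$

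Take $N$ so large that $N'\ge1$ and $2N(N+1)W\le N^4$. We construct a $\rho$-scheme of any length $k$. It will not depend on the $\tau_s$.

A map $ge_l$ is automatically invisible to a query of a component other than $l$. It is invisible to a query of $\partial^\nu F_l(x)$ if $\partial^\nu g$ and its gradient vanish at $x$. These are $N+1$ linear conditions on $g$, whatever $\nu$ is.

*The sets $J_j$.* At least $2m$ components are not queried at the times in $(j-N',j]$. Fewer than $m$ components are queried more than $W/m$ times in $(j-W,j]$. Let $J_j$ consist of the first $m$ components that are not queried in the former interval and are queried at most $W/m$ times in the latter.

*Spaces of multipliers.* Put $W_a=2^aW$. Let $\mathcal M_0$ be the space of polynomials of degree at most two in $N$ variables. Given $\mathcal M_a$, put

$$d_a=(N+1)W_a\dim\mathcal M_a.$$

Let $\mathcal M_{a+1}$ be spanned by the products $fR$, where $f\in\mathcal M_a$ and $R$ is a polynomial of degree at most $d_a$ in any one variable. Then

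$$\dim\mathcal M_0\le N^2,\qquad\dim\mathcal M_{a+1}\le N(d_a+1)\dim\mathcal M_a\le N^{4+a}(\dim\mathcal M_a)^2.$$

Induction gives

$$\dim\mathcal M_a\le N^{7\cdot2^a-a-5},\qquad d_a\le N^{7\cdot2^a-2}. \tag{3.2}$$

*The factors.* For every $1\le j\le k$ and every component $l$ we build a product, choosing its factors in chronological order.

For each $a\ge0$ such that $s=j-W_a\ge1$, choose at time $s$ a nonzero polynomial $R_a$ of degree at most $d_a$ in the single variable indexed by $\min J_{s-1}$. We require that

$$f\,R_a\prod_{a'>a}R_{a'}\;e_l$$

be invisible to the queries at times in $(j-2W_a,j-W_a]$, for every $f\in\mathcal M_a$. The factors $R_{a'}$ with $a'>a$ have already been chosen. So it suffices to impose at most $d_a$ homogeneous linear conditions on $d_a+1$ coefficients, and $R_a$ exists.

Next let $s=j-N'$. Suppose that $s\ge1$ and that component $l$ is queried at most $W/m$ times in $(j-W,s]$. Choose at time $s$ a nonzero polynomial $Q$ of degree at most two, in the $m$ variables indexed by $J_{s-1}$, such that $Q\prod_aR_a\,e_l$ is invisible to those queries. This is possible because

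$$\frac{(N+1)W}{m}\le\frac{m^2}2<\binom{m+2}2.$$

In all other cases put $Q=1$.

A factor chosen at time $s$ depends only on $j$, $l$ and $q_1,\dots,q_s$. Let $\mathcal Q(\gamma_{s-1},q_s)$ consist of all these factors. Each pair $(j,l)$ contributes at most one, so (b) holds.

*Condition* (c). Let $l\in J_j$ and take $v=e_l$. The map $Q\prod_aR_a\,e_l$ is invisible to the last $N'$ queries, since none of them concerns $l$. It is invisible to those in $(j-W,j-N']$ by the choice of $Q$. It is invisible to those in $(j-2W_a,j-W_a]$ because $QR_0\cdots R_{a-1}\in\mathcal M_a$. These intervals cover all times from $1$ to $j$.

Finally, $\rho^{-W_a}\le N^{-8\cdot2^a}$. By (3.2), the sum in (2.5) is at most

$$2\rho^{-N'-1}+\sum_{a\ge0}N^{-2^a-2}\le2^{-1/N'}+\frac1{2N}\le1.$$

Thus we have a $\rho$-scheme.

Apply Theorem 2.5 with $k=\operatorname{comp}(N,\varepsilon)\le N\lceil L\rceil$. Taking logarithms in (2.6) gives $L\le k/N'+C\log(NL)$. Since $m=O(N^{2/3}(\log N)^{1/3})$, this is the lower bound in (3.1). ■

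**Remark 3.3.** The optimality theorem of [13] compares Newton's method with one-point iterations. The lower bound in (3.1) covers every algorithm built from queries (2.3). The price is the limit (1.4), which asks that the number of correct digits exceed every fixed power of $N$. For $N\ge N_0$, optimality within a constant factor already follows from (3.1) when $\varepsilon\le\exp(-N^{C})$, for a sufficiently large absolute $C$.

We turn to the information used by method (1.3), now charged as a single query.

**Theorem 3.4.** *Let $n\ge1$, $N\ge2$, $0<\varepsilon\le1/16$ and $m=\lfloor N/2\rfloor$. Let $\rho>n$ be the root of*

$$(\rho-n)(\rho^m-1)=n+1. \tag{3.3}$$

*Then, with $C_n$ depending only on $n$,*

$$\operatorname{comp}_n(N,\varepsilon)\ge\frac{L-C_n\log(NL)}{\log_2\rho}. \tag{3.4}$$

*Moreover:*

(i) *If $n\ge2$, then $\rho\le n+(n+1)/(n^m-1)$, and the classical method $IN_n$ uses at most $L/\log_2n+C_n$ queries. For fixed $n$ it is therefore asymptotically optimal in the limit (1.4).*

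(ii) *If $n=1$, then in the limit (1.4)*

$$\big(\tfrac12-o(1)\big)\frac{NL}{\log_2N}\le\operatorname{comp}_1(N,\varepsilon)\le(1+o(1))\frac{NL}{\log_2N},$$

*and the upper bound is attained by Shamanskii's classical method.*

*Proof.* **Upper bounds.** We estimate the methods with exact data. Sufficiently fine rounding and difference quotients change any fixed number of steps by an arbitrarily small amount, uniformly on $\mathcal F_N$.

Let $n\ge2$ and $e=\|x_i-\alpha\|\le1/8$. For $\|z-\alpha\|\le e$, (2.1) gives

$$\|w_i(z)-F(z)\|\le\tfrac18(2e)^n,\qquad\|w_i'(z)-F'(z)\|\le\tfrac n8(2e)^{n-1}\le\tfrac1{16}.$$

Hence $\|w_i'(z)^{-1}\|\le8/7$, and the inner iterates of (1.3) satisfy

$$\|z_{j+1}-\alpha\|\le\tfrac17\big(\|z_j-\alpha\|^2+n(2e)^n\big)\le e/2.$$

By induction, $\|z_j-\alpha\|\le\max\{e^{2^j},n(2e)^n\}$. Thus $\|x_{i+1}-\alpha\|\le\min\{e/2,n(2e)^n\}$, which gives the count in (i).

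For $n=1$, approximate $F'(x_i)$ by differences and make $\sigma$ Newton steps with this fixed matrix. The cycle costs $N+\sigma$ evaluations. With the exact matrix, (2.1) shows that each step multiplies the error by at most $e=\|x_i-\alpha\|$. So $\lceil L/\log_2(\sigma+1)\rceil$ cycles suffice. The choice $\sigma=\lceil N/\log N\rceil$ gives the upper bound in (ii).

**Lower bound.** We construct a $\rho$-scheme with $|J_j|=m$, starting from $J_0=\{1,\dots,m\}$. Let $x^{(s)}$ be the point of $q_s$. Choose a nonzero affine polynomial $\ell_s$ in the variables indexed by $J_{s-1}$ that vanishes at all $x^{(s')}$ with $s-m<s'\le s$. This imposes at most $m$ conditions on $m+1$ coefficients. Put $\mathcal Q(\gamma_{s-1},q_s)=\{\ell_s^n,\ell_s^{n+1}\}$.

For a history of length $j\ge1$ let

$$g=\ell_j^nR,\qquad R=\prod_{b\ge1,\ j-bm\ge1}\ell_{j-bm}^{\,n+1}.$$

At $x^{(s)}$ with $s\le j-m$, all derivatives of $g$ of order at most $n$ vanish. So $gv$ is invisible to these queries for every $v$.

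At $x^{(s)}$ with $s>j-m$, all derivatives of $g$ of order less than $n$ vanish. With $a=\nabla\ell_j$, the gradient in (2.4) equals

$$n!\,R(x^{(s)})\Big(\sum_{i}\sum_{|\nu|=n-1}(\tau_s)_{i,\nu}\,a^\nu v_i\Big)\,a.$$

Each of these queries therefore imposes one linear condition on $v$, namely the vanishing of the double sum. The solutions form a space $V$ of dimension at least $N-m\ge m$.

Take an $N\times m$ matrix with independent columns in $V$, and a set $J$ of $m$ rows whose minor has the largest absolute value. Multiply on the right by the inverse of that submatrix. By Cramer's rule, the resulting columns have norm at most one, and their restrictions to $J$ are the coordinate vectors. Let $J_j$ be the first set of size $m$, in a fixed order, for which $V$ contains such vectors. For fixed labels this choice is semialgebraic in the $\tau_s$, by induction on $j$.

By (3.3), the sum in (2.5) is at most

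$$\frac n\rho+(n+1)\sum_{b\ge1}\rho^{-bm-1}=\frac1\rho\Big(n+\frac{n+1}{\rho^m-1}\Big)=1.$$

So we have a $\rho$-scheme. Also $\rho\le n+2\le N+\kappa$ and $\kappa\le N(N+1)^{n-1}$, and the upper bounds give $\operatorname{comp}_n(N,\varepsilon)\le C_nNL$. Theorem 2.5 now yields (3.4).

For $n\ge2$, the bound on $\rho$ in (i) follows from (3.3) and $\rho>n$. For $n=1$ and $m\ge10$ we have $(m^{1/m}-1)(m-1)\ge2$, so $\rho\le m^{1/m}$. This gives the lower bound in (ii). ■

**Remark 3.5.** We have not removed the factor two in Theorem 3.4(ii), and we do not claim that the lower order terms in (3.1) and (3.4) are sharp.

A numerical illustration shows that Theorem 3.4 is already nearly tight in moderate dimension.

**Example 3.6.** Let $N=20$, so that $m=10$. For $n=2$, Theorem 3.4 gives

$$\rho\le2+\tfrac3{1023}<2.003.$$

As $\varepsilon\to0$, a quantum algorithm for $\mathcal F_{20}$ with access to $(F,F')$ therefore saves less than $0.22\%$ of the $L+O(1)$ evaluations that suffice for the classical Newton method. For $n=3$ we get $\rho<3.0001$, and the possible saving over $IN_3$ is less than $0.004\%$.
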